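\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\len}{len}
\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Th}{\boldsymbol{\Theta}}
\allowdisplaybreaks

\begin{document}
\title{Forwarding Is Asymptotically Optimal for Large-Characteristic Linear
Secure Aggregation on Tree-Like Networks with Random Relay Failures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Known resilient schemes for hierarchical secure aggregation save communication
and key by combining messages at the relays. We ask whether these savings
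survive when every relay fails independently with a fixed probability
$\epsilon$ and the server still needs the exact sum of all $K$ inputs. We
consider one-round linear schemes of any block length, over fields whose
characteristic is sufficiently large in terms of $K$ and the block length. For
sparse, locally tree-like networks with superlogarithmic client degrees,
including randomly associated ones, we determine the asymptotic rate region. No
saving survives: it is optimal for the relays to forward what they receive. On
any network whose relays hear $o(K^{2/3})$ clients each, the saving in relay
traffic is at most of order $\lambda/\epsilon$, where $\lambda\ge1$ bounds the
number of clients that two relays share. Cyclic networks attain order $\lambda$.
The restriction on the field cannot simply be dropped from this bound, since
binary schemes beat it by a polynomial factor on some networks. The main tool is
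a rank bound for complex block matrices supported on graphs of large girth.
\end{abstract}

\section{Introduction}
\subsection{Hierarchical Federated Learning (HFL)}
In HFL, clients reach the server through a layer of relays. The server needs
only the sum of the local models, so a relay can add up what it hears and send
much less than it receives. Unreliable links work against this saving. When a
relay is lost, the contributions that it mixed must be recovered from other
relays, which have mixed them differently.

Weng \emph{et al.} \cite{weng} reconcile the two demands in a cyclic network
with $K$ clients, $K$ relays and $d$ relays per client. Their linear scheme
delivers the sum of \emph{all} inputs after any $s<d$ relay failures. For $d<K$
it uses $1/(d-s)$ symbols per relay and $\max\{d,K-d\}/(d-s)$ key symbols in
total for each input symbol. It works over a large prime field, so that the
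field sum determines the real sum.

The budget $s$ is shared by the whole network. If links fail at a fixed rate,
however, a constant fraction of the relays is lost in each round, which is far
more than $d$ when the network is large and sparse. Full aggregation remains
possible when $d\gg\log K$, because every client keeps many working relays. This
paper is about its cost.

\subsection{Information-Theoretic Secure Aggregation}
Secure aggregation \cite{bonawitz} was given an information-theoretic
formulation by Zhao and Sun \cite{zhao}. Hierarchical secure aggregation (HSA)
was characterized for clustered networks in \cite{zhang24} and for cyclic
networks in \cite{zhang25}, where general association patterns are posed as a
problem. Failures have also been handled by communication between relays
\cite{lu} and by a second round \cite{li}. The one-round schemes of
\cite{weng,zhang25} rest on gradient coding \cite{tandon,ye}. Under a global
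failure budget, the relay rate $1/(d-s)$ is available on every $d$-regular
network \cite{jahani}, so the topology does not affect it. Communication-efficient
codes have also been built from disjoint groups of workers \cite{kadhe}, and for
approximate recovery \cite{munim}. For exact recovery under random failures, we
know of no earlier converse beyond the cut-set bound of order $1/d$.

Our converse is closest to the rank bounds for design matrices \cite{bdwy} and
their block version by Dvir \emph{et al.} \cite{dgos}, which use pairwise
overlaps of supports. Sharp rank formulas are known for sparse random matrices
\cite{bls,hmz}, but there the coefficients are fixed before the graph is drawn.
A code designer chooses them afterwards, with blocks of any size.

\subsection{Our Contributions}
All lower bounds below concern one-round linear schemes whose field
characteristic is sufficiently large in terms of $K$ and the block length.
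\begin{itemize}
\item We determine the asymptotic rate region under independent failures for
sparse, locally tree-like networks with superlogarithmic client degrees. The
optimal relay rate is $1/(1-\epsilon)$ and the optimal source key rate is
$(1-o(1))K$. On a $d$-regular network, both are $d$ times their cut-set values.
\item For all networks with relay loads $o(K^{2/3})$, we bound the saving by the
overlap between relays. On cyclic networks a saving of order $d$ does survive.
\item Under the global budget of \cite{weng}, we show that the source key rate
$K/(d-s)$ is asymptotically optimal on every regular network of large girth.
\item We exhibit networks on which binary sums need polynomially less key and
relay traffic than sums in large characteristic. The passage to large prime
fields, made in \cite{weng} to represent real sums, can therefore change the
order of the optimal linear rates.
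\end{itemize}

\section{Problem Formulation}\label{sec:model}
A bipartite graph $G$ joins $K$ clients to $K$ relays. Client $k$ reaches the
relays in $\mathcal R_k$, and relay $m$ hears the clients in $\mathcal U_m$. The
\emph{load} and the \emph{overlap} are
\begin{align*}
n\triangleq\max_m|\mathcal U_m|,\qquad
\lambda\triangleq\max\Big\{1,\max_{m\ne m'}|\mathcal U_m\cap\mathcal U_{m'}|\Big\}.
\end{align*}
The girth of $G$ is the length of its shortest cycle.

The inputs $\Th_k\in\F^L$ are independent and uniform over a finite field $\F$.
A \emph{linear scheme} has a uniform source key $\mathbf S_\Sigma$, independent
of the inputs. Client $k$ holds a linear function $\mathbf S_k$ of it, and sends
a linear function $\mathbf X_{m,k}$ of $(\Th_k,\mathbf S_k)$ to each
$m\in\mathcal R_k$. Relay $m$ sends a linear function $\mathbf Y_m$ of
$\{\mathbf X_{m,k}\}_{k\in\mathcal U_m}$. Messages may have different lengths.

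The server receives $\{\mathbf Y_m\}_{m\in\V}$, where each relay lies outside
$\V$ independently with probability $\epsilon\in(0,1)$. The encoders do not know
$\V$. In the protocol of \cite{weng}, a relay is lost when any of its incoming
or outgoing links fails, so independent link failures give independent relay
failures.

\noindent\textbf{Correctness.} The set $\V$ \emph{decodes} if $\sum_k\Th_k$ is a
linear function of $\{\mathbf Y_m\}_{m\in\V}$. The \emph{outage} $\delta$ is the
probability that $\V$ does not decode.

\noindent\textbf{Security.} Security must hold whichever links work. With
$\Th=(\Th_k)_k$ and $\mathbf Y=(\mathbf Y_m)_m$, we require
\begin{align}
I\big(\Th;\{\mathbf X_{m,k}\}_{k\in\mathcal U_m}\big)&=0\quad\text{for all }m,
\label{eq:relay}\\
I\big(\Th;\mathbf Y\,\big|\,\textstyle\sum_k\Th_k\big)&=0.\label{eq:server}
\end{align}

\noindent\textbf{Performance metrics.} With lengths counted in field symbols,
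\begin{align*}
R_1&\triangleq\frac{\sum_{m,k}\len\mathbf X_{m,k}}{KL},&
R_2&\triangleq\frac{\sum_m\len\mathbf Y_m}{KL},\\
R_S&\triangleq\frac{\sum_k\len\mathbf S_k}{KL},&
R_{S_\Sigma}&\triangleq\frac{\len\mathbf S_\Sigma}{L}.
\end{align*}

This covers linearly decoded schemes for the integer inputs $\{0,\dots,q-1\}^L$
of \cite{weng}, with $\F=\F_p$ and $p>K(q-1)$. Those inputs span $\F_p^{KL}$,
and differences of inputs with equal sums span the sum-zero subspace. Hence
correctness and security for uniform $q$-ary inputs are the same linear
conditions as above. The key rates in \cite{weng} carry an additional factor
$\log p/\log q$.

\section{Main Results}
In Section~\ref{sec:rank} we fix a finite threshold $p_0(K,L)$. A linear scheme
has \emph{large characteristic} if the characteristic of $\F$ exceeds
$p_0(K,L)$. The threshold comes from a compactness argument. We do not estimate
it, and we do not claim that $p>K(q-1)$ is enough.

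A sequence of networks with $K\to\infty$ is \emph{tree-like} if
\begin{enumerate}
\item $\min_k|\mathcal R_k|/\ln K\to\infty$ and $n=o(K^{2/3})$;
\item for each fixed $g$, only $o(K)$ clients lie on cycles of length at most $g$.
\end{enumerate}
Fix $\epsilon$. Consider sequences of large-characteristic linear schemes with
$\delta\to0$ and arbitrary block lengths $L=L(K)$. Let $\mathcal C^*$ be the set
of tuples that are coordinatewise at least
$\limsup\,(R_1,R_2,R_S,R_{S_\Sigma}/K)$ for some such sequence.

\begin{theorem}\label{thm:region}
For every tree-like sequence of networks, the large-characteristic linear rate
region is
\begin{align*}
\mathcal C^*=\left\{(r_1,r_2,r_S,r_\Sigma)\;\middle|\;
\begin{aligned}
&r_1\ge\tfrac1{1-\epsilon},\quad r_2\ge\tfrac1{1-\epsilon},\\
&r_S\ge1,\quad r_\Sigma\ge1
\end{aligned}\right\}.
\end{align*}
Its corner is attained by relays that forward their messages unchanged.
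\end{theorem}

\begin{remark}
Let each client choose $d$ relays uniformly and independently, with
$\ln K\ll d\le K^{o(1)}$. Then $n\le2d$ with probability tending to one, and the
expected number of cycles of length $2j$ is at most $d^{2j}=K^{o(1)}$. So
Theorem~\ref{thm:region} describes almost all such networks.
\end{remark}

\begin{theorem}\label{thm:finite}
Put $\zeta=400\,n^{3/2}/(\epsilon K)$. On any network, every
large-characteristic linear scheme with $\delta\le1/2$ has
\begin{align}
R_2\ge\frac{1-\zeta}{\lceil16\lambda/\epsilon\rceil}.\label{eq:overlap}
\end{align}
If the girth exceeds $4h$ for an integer $h\ge16/\epsilon$, then
\begin{align}
R_2\ge1-\zeta,\qquad R_{S_\Sigma}\ge\frac h{h+1}(1-\zeta)K-1.\label{eq:girth}
\end{align}
\end{theorem}

The cyclic network has $\lambda=d-1$. For fixed $\epsilon$ it meets
\eqref{eq:overlap} up to a constant factor.

\begin{proposition}\label{prop:cyclic}
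On cyclic networks with $\ln K\ll d\ll\sqrt K$, there are linear schemes over
every field with at least $d$ elements such that $\delta\to0$ and
\begin{align*}
R_1\to\frac1{1-\epsilon},\quad R_2=\frac{1+o(1)}{(1-\epsilon)d},\quad
R_{S_\Sigma}\le(1+o(1))\frac Kd.
\end{align*}
\end{proposition}

Next consider the requirement of \cite{weng}. A scheme is \emph{$s$-resilient}
if every set of at least $K-s$ relays decodes.

\begin{theorem}\label{thm:budget}
Let $G$ be $d$-regular, with $0\le s<d<K$. For each prime $p>Kd$ there is an
$s$-resilient linear scheme over $\F_p$ with $R_1\le\frac d{d-s}$,
$R_2\le\frac1{d-s}$ and $R_{S_\Sigma}\le\frac K{d-s}$. If the girth exceeds $4h$
for an integer $h\ge1$, then every $s$-resilient large-characteristic linear
scheme, whatever its communication rates, has
\begin{align}
R_{S_\Sigma}\ge\frac h{h+1}\cdot\frac K{d-s}-1.\label{eq:budget}
\end{align}
\end{theorem}

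\begin{theorem}\label{thm:binary}
For $d=2^\nu$ and $K=d^2$, there is a $d$-regular network with $\lambda=1$ on
which linear schemes over $\F_2$ achieve
\begin{enumerate}
\item $(d-1)$-resilience with $R_{S_\Sigma}\le2K^{0.8}$;
\item $\delta\to0$ with $R_2=O(K^{-0.2})$, for fixed $\epsilon$ and $\nu\to\infty$.
\end{enumerate}
In large characteristic, the same two requirements force
$R_{S_\Sigma}\ge K/2-1$ and $R_2\ge(1-o(1))\epsilon/17$, respectively.
\end{theorem}

\begin{remark}
The bounds on $R_2$ do not use security. Their proofs also apply to linear
gradient codes over $\mathbb R$ or $\mathbb C$, for every $L$, with lengths
counted in scalars. They extend to real codes with differentiable encoders and
decoders, because the Jacobians at one point form a linear code of the same
lengths that decodes from the same sets.
\end{remark}

\section{Achievability}
\subsection{Example}
Let $K=4$, $d=2$ and $L=1$. Suppose relays $1,2$ hear clients $1,2$, and relays
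$3,4$ hear clients $3,4$. Use the keys
\begin{align*}
(\mathbf S_1,\dots,\mathbf S_4)=(Z_1-Z_2,\;Z_2,\;-Z_1-Z_2,\;Z_2).
\end{align*}
Client $k$ sends $\Th_k+\mathbf S_k$ to both of its relays, and each relay adds.
Relays $1,2$ then send $\Th_1+\Th_2+Z_1$, and relays $3,4$ send
$\Th_3+\Th_4-Z_1$. The server decodes whenever every client keeps a relay, and
$(R_2,R_{S_\Sigma})=(1,2)$. Forwarding both messages gives the same reliability
at rates $(2,3)$. The saving comes from the two cycles of length four.

\subsection{General Scheme}
\subsubsection{Key design}
A \emph{code} on $G$ consists of finite-dimensional spaces $A_k$ and $W_m$ and
linear maps $b_{mk}:A_k\to W_m$, with $b_{mk}=0$ unless $k\in\mathcal U_m$. We
identify it with the block matrix $B:A\to W$, where $A=\bigoplus_kA_k$ and
$W=\bigoplus_mW_m$.

In this section $A_k=\F^L$. Let $\mathcal Z=\{x\in A:\sum_kx_k=0\}$. Draw
$(\mathbf S_k)_k$ uniformly from a subspace $\mathcal S\subseteq\mathcal Z$, and put
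\begin{align*}
\mathbf X_{m,k}=b_{mk}(\Th_k+\mathbf S_k)\in\im b_{mk},\qquad
\mathbf Y_m=\sum_k\mathbf X_{m,k}.
\end{align*}
The keys do not change the sum, so they do not affect decoding. Suppose that
\begin{enumerate}
\item[(i)] $B\mathcal S=B\mathcal Z$;
\item[(ii)] for each $m$, the map $\mathcal S\to\bigoplus_k\im b_{mk}$ is onto.
\end{enumerate}
Given the inputs, (i) makes $\mathbf Y$ uniform on a coset of $B\mathcal Z$ that
depends only on their sum, and (ii) makes the view of each relay uniform. Hence
\eqref{eq:relay} and \eqref{eq:server} hold for every input distribution, and
$R_{S_\Sigma}=\dim\mathcal S/L$.

For $r\gg\ln K$, put $L_r=\lfloor(1-\epsilon)r-\sqrt{r\ln K}\rfloor$. By
Hoeffding's inequality, fewer than $L_r$ of $r$ given relays survive with
probability at most $K^{-2}$. Also $r/L_r\to1/(1-\epsilon)$.

\subsubsection{Achievability in Theorem~\ref{thm:region}}
Let $r=\min_k|\mathcal R_k|$ and $L=L_r$, and take a prime
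$p>\max\{r,p_0(K,L)\}$. Each client encodes its masked input with an $[r,L]$
Reed--Solomon code and sends one symbol to each of $r$ relays. The relays forward
these symbols. Take $\mathcal S=\mathcal Z$, for which (ii) holds because $n<K$.
Then $\delta\le1/K$, $R_1=R_2=r/L_r$, $R_S=1$ and $R_{S_\Sigma}=K-1$.

\subsubsection{Proof of Proposition~\ref{prop:cyclic}}
We fit the grouping of \cite{tandon,kadhe} into the cyclic network, where relay
$m$ hears clients $m,\dots,m+d-1$ modulo $K$. Choose $\ln K\ll r\ll d$ and
$L=L_r$. Split the clients into $g=\lceil K/(d-r+1)\rceil$ consecutive groups
with sizes between $r$ and $d-r+1$. The group starting at client $c$ is heard in
full by relays $c-r+1,\dots,c$, and these relay sets are disjoint. Each of the
$r$ relays sends one Reed--Solomon symbol of the masked group sum. Thus
$\delta\le1/K$, $R_1=r/L_r$ and $R_2=gr/(KL_r)$.

Let $\mathcal S$ be the sum of two subspaces. The first consists of the sum-zero
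vectors supported on the first clients of the groups. In the second, the $i$th
client of every group has the same arbitrary value $Z_i\in\F^L$ for $i\ge2$, and
the first client has the value that makes its group sum zero. The first subspace
gives (i), and the two together give (ii). So $R_{S_\Sigma}\le g+d$.

\subsubsection{Achievability in Theorem~\ref{thm:budget}}
We use the polynomial codes of \cite{ye,jahani}. Let $L=d-s$ and choose distinct
$\alpha_m\in\F_p$. For $x\in\F_p^L$, there is a unique polynomial $P_{k,x}$ of
degree less than $K-s$ that vanishes at $\alpha_m$ for all $m\notin\mathcal R_k$
and has $x$ as its top $L$ coefficients. Put $b_{mk}x=P_{k,x}(\alpha_m)$. Any
$K-s$ relays determine $\sum_kP_{k,x_k}$, and hence $\sum_kx_k$.

On $\mathcal Z$ the top $L$ coefficients of this polynomial vanish, so
$\dim B\mathcal Z\le K-d$. Thus $K-d$ vectors of $\mathcal Z$ suffice for (i).
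Since $d<K$, the space $\mathcal Z$ maps onto each target in (ii), and each
target has dimension at most $d$. A further $d$ vectors therefore give (ii) if
they avoid the zeros of $K$ nonzero determinants of degree at most $d$. This is
possible for $p>Kd$. Hence $\dim\mathcal S\le K$.

\subsubsection{Achievability in Theorem~\ref{thm:binary}}
The clients are the points $(x,y)\in\F_d^2$, and the relays are the lines
$y=\alpha x+\beta$. Let $L=1$, and let each relay add its clients modulo $2$. The
rank of such incidence matrices is classical \cite{graham}, and the bound we
need is immediate. The indicator of a line is
\begin{align*}
1+(y+\alpha x+\beta)^{d-1}
=1+\prod_{i=0}^{\nu-1}\big(y^{2^i}+\alpha^{2^i}x^{2^i}+\beta^{2^i}\big).
\end{align*}
It lies in the span of $3^\nu$ fixed monomials, so
$\rho\triangleq\rank B\le3^\nu\le K^{0.793}$.

Each of the $d$ parallel classes decodes, and $d-1$ failures leave one class
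intact. At most $\rho$ key symbols give (i). For (ii), add the $d$-dimensional
space of functions of $x$ alone. These sum to zero because $d$ is even, and they
take arbitrary values on each line. This proves the first claim.

For the second, sample the lines independently with probability
$\theta=2\rho/K$. The maps $(x,y)\mapsto(x,y+\alpha x+\beta)$ act transitively on
the lines. So the probability $\xi$ that a given line lies outside the span of
the other sampled lines does not depend on the line. At most $\rho$ sampled lines
have this property. Hence $\theta K\xi\le\rho$, that is, $\xi\le1/2$. The union of
$j=\lceil3\log_2K\rceil$ independent samples therefore spans all lines, except
with probability $K^{-2}$. The same holds for one sample of density $j\theta$.

Now activate each relay with probability $j\theta/(1-\epsilon)$, which is below
one for large $K$. The active survivors form a sample of density $j\theta$. By
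Markov's inequality, some fixed active set has at most $6j\rho/(1-\epsilon)$
relays and outage at most $3K^{-2}$. This gives $R_2=O(K^{-0.2})$, and the same
keys remain secure.

\section{Converse}
The argument has two parts. First, if the relays compress and the network has few
short cycles, then their messages have little redundancy. Second, random
failures use up a small redundancy at an exponential rate. Together, these show
that compression can involve only a negligible part of the inputs.

A subspace of $A$, $W$ or their duals is \emph{local} if it is a direct sum of
subspaces of the summands. For a local $\Phi=\bigoplus_m\Phi_m\subseteq W^*$, put
\begin{align*}
N_k(\Phi)=\sum_mb_{mk}^{\top}\Phi_m,\qquad N(\Phi)=\bigoplus_kN_k(\Phi).
\end{align*}
For an integer $\kappa\ge1$, a code is \emph{$\kappa$-expanding} if
$\dim N(\Phi)\ge\kappa\dim\Phi$ for every local $\Phi$. Informally, every part of
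it compresses by a factor of at least $\kappa$. Since
$\dim N(\Phi)\le\min\{\dim A,\,n\dim\Phi\}$, such a code satisfies
\begin{align}
\dim W\le\frac{\dim A}{\kappa},\qquad\text{and } W=0\text{ if }\kappa>n.
\label{eq:basic}
\end{align}

We use two operations on codes. \emph{Row selection} keeps only the functionals
in a local $\Phi$, replacing $W_m$ by $W_m/\Phi_m^\perp$. It preserves
$\kappa$-expansion. \emph{Restriction} replaces $A$ by a local $A'$, and $W$ by
$W(A')=\bigoplus_m\sum_kb_{mk}A'_k$.

Throughout, $\gamma$ denotes either $1/\lambda$, or an integer $h\ge1$ such that
the girth exceeds $4h$.

\subsection{Redundancy of an Expanding Code}\label{sec:rank}
\begin{lemma}\label{lem:rank}
Every $\kappa$-expanding code over $\mathbb C$ satisfies
\begin{align*}
\dim\ker B^\top\le\frac{\dim W}{1+\gamma\kappa}.
\end{align*}
\end{lemma}

The case $\gamma=1/\lambda$ is a variant of \cite[Theorem~1.4]{dgos}, which is
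proved by matrix scaling. The exact region needs the gain from girth, and we use
a different method. Step~1 below is an instance of the link between $\ell^2$-rank
and noncommutative rank \cite{linnell}, proved directly in the spirit of Aomoto's
index formula \cite{aomoto}. Steps~2 and~3 compare a graph with its cover, as in
L\"uck approximation \cite{luck}, with an error that does not depend on the
coefficients, degrees or block sizes.

\begin{IEEEproof}
Fix inner products, so that duals are identified with the spaces themselves and
transposes become adjoints. The hypothesis and the claim split over components,
so assume that $G$ is connected and has an edge.

Form $G_\kappa$ by replacing each relay by $\kappa$ twins with the same
neighbors. Let $T$ be the universal covering tree of $G_\kappa$. Give each vertex
and edge of $T$ the space or map of its image in $G$. This defines a bounded
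operator $\tilde B$ from square-summable vectors on the client vertices to
square-summable vectors on the relay vertices. Any two vertices of $T$ over the
same vertex of $G$ are related by an automorphism that preserves this structure.

\emph{Step 1: $\tilde B^*$ is injective.} For a vertex $u$ over relay $m$, let
$\Phi_m=\{z_u:z\in\ker\tilde B^*\}$. This does not depend on $u$. Let $C$ be the
restriction of $\tilde B^*$ to vectors with values in the spaces $\Phi_m$, viewed
as a map to vectors with values in the spaces $N_k(\Phi)$. Then
$\ker C=\ker\tilde B^*$.

We first show that $\ker C^*=0$. Take $x\in\ker C^*$ and $z\in\ker C$. On the edge
from a relay vertex $u$ to a client vertex $v$, put
$f_{uv}=\langle z_u,b_{uv}x_v\rangle$. These numbers sum to zero at each client
vertex because $Cz=0$, and at each relay vertex because $C^*x=0$. They are
absolutely summable by the Cauchy--Schwarz inequality.

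Cut one edge of $T$. Add the vertex equations on one side of the cut, with
opposite signs for relays and clients. Every other edge cancels, so $f$ vanishes
on the cut edge. Thus $f=0$ everywhere. Since $z$ was arbitrary, $x_v$ is
orthogonal to $N_k(\Phi)$ for every $v$ over $k$, and so $x=0$.

For an operator $M$ invariant under the deck group of $T\to G_\kappa$, let
$\tr M$ be the sum of the traces of its diagonal blocks, taking one lift of each
vertex of $G_\kappa$. For invariant $M$ from relay vectors to client vectors,
$\tr(C^*M)=\tr(MC^*)$, since both are the same sum over the edges of $G_\kappa$.
Hence $\tr(C^*C)^j=\tr(CC^*)^j$ for $j\ge1$. For small $c>0$, it follows that
\begin{align*}
&\tr(I-cC^*C)^j-\tr(I-cCC^*)^j\\
&\qquad=\kappa\dim\Phi-\dim N(\Phi)\le0.
\end{align*}
As $j\to\infty$, the two powers converge strongly to the orthogonal projections
onto $\ker C$ and $\ker C^*=0$. So the projection onto $\ker C$ has trace zero.
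Its diagonal blocks all vanish, and therefore $\ker C=0$.

\emph{Step 2: a new norm on $W$.} For $\eta>0$, let
$\mathcal E(z)=\eta\|z\|^2+\|\tilde B^*z\|^2$. For $w\in W_m$ and $u$ over $m$, define
\begin{align}
J_m(w)=\min\{\mathcal E(z):z_u=w\}=\langle w,H_m^{-1}w\rangle,\label{eq:J}
\end{align}
where $H_m$ is the diagonal block at $u$ of $(\eta I+\tilde B\tilde B^*)^{-1}$. By
Step~1, $\eta(\eta I+\tilde B\tilde B^*)^{-1}\to0$ strongly as $\eta\to0$. So the
finite matrices $\eta H_m$ tend to zero. With $\|y\|_J^2=\sum_mJ_m(y_m)$, this gives
\begin{align}
\eta\|y\|^2\le o(1)\,\|y\|_J^2\quad\text{uniformly in }y\in W.\label{eq:small}
\end{align}

\emph{Step 3: kernel vectors are spread out in this norm.} Let $P_j(m,m')$ count
the non-backtracking walks of length $2j$ from $m$ to $m'$ in $G$. We claim that,
for each fixed $j\ge0$ and all $y\in\ker B^*$,
\begin{align}
\kappa^jJ_m(y_m)\le\sum_{m'}P_j(m,m')J_{m'}(y_{m'})+o(1)\|y\|_J^2.
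\label{eq:sphere}
\end{align}
This is trivial for $j=0$. For $j\ge1$, root $T$ at a vertex over $m$. Call a relay
vertex \emph{proper} if its path from the root projects to a non-backtracking walk
in $G$. Each such walk of length $2i$ has exactly $\kappa^i$ lifts from the root.
Define a vector $z$ as follows.
\begin{itemize}
\item At a proper vertex of depth $2i\le2j$ over $m'$, it equals $\kappa^{-i}y_{m'}$.
\item Below each proper vertex of depth $2j$, it copies the minimizer in
\eqref{eq:J} for that vertex and its value.
\item Elsewhere it is zero.
\end{itemize}

Consider a client vertex $v$ over $k$ at depth $2i+1<2j$. If its parent is
improper, then $z$ vanishes at all its neighbors. If its parent is proper and lies
over $m'$, then its proper children are the $\kappa$ vertices over each relay in
$\mathcal R_k\setminus\{m'\}$. So $(\tilde B^*z)_v=\kappa^{-i}(B^*y)_k=0$.

The relay vertices of depth less than $2j$ contribute $O(\eta)\|y\|^2$ to
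$\mathcal E(z)$. The subtree rooted at a proper vertex of depth $2j$ over $m'$
contributes at most $\kappa^{-2j}J_{m'}(y_{m'})$, and there are
$\kappa^jP_j(m,m')$ such vertices. Since $J_m(y_m)\le\mathcal E(z)$, the claim
\eqref{eq:sphere} follows from \eqref{eq:small}.

If the girth exceeds $4h$, then $\sum_{j=0}^hP_j(m,m')\le1$. On any graph,
$P_0(m,m')+P_1(m,m')/\lambda\le1$. Taking the corresponding combination of
\eqref{eq:sphere} gives, in both cases,
\begin{align*}
(1+\gamma\kappa)J_m(y_m)\le(1+o(1))\|y\|_J^2\qquad(y\in\ker B^*).
\end{align*}
In the new norms, the coordinate map $\ker B^*\to W_m$ thus has squared operator
norm at most $(1+o(1))/(1+\gamma\kappa)$. Its squared Hilbert--Schmidt norm is at
most $\dim W_m$ times this. These squared Hilbert--Schmidt norms sum over $m$ to
$\dim\ker B^*$. Let $\eta\to0$.
\end{IEEEproof}

\emph{Choice of $p_0$.} For a fixed graph, fixed dimensions and fixed $\kappa$,
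Lemma~\ref{lem:rank} is a first-order sentence about the field. By the Lefschetz
principle, a sentence true in $\mathbb C$ is true in every algebraically closed
field of sufficiently large characteristic \cite{marker}. Given $K$ and $L$, only
finitely many such sentences arise from graphs with $K$ vertices on each side,
spaces of dimension at most $KL$, and $\kappa\le K$. Larger $\kappa$ is trivial by
\eqref{eq:basic}. Let $p_0(K,L)$ be a threshold for all of these sentences.

From now on the field is algebraically closed, of characteristic zero or above
$p_0(K,L)$, and each $A_k$ and $W_m$ has dimension at most $KL$.

\subsection{Extracting an Expanding Code}
The next minimization is the usual one for shrunk subspaces \cite{fortin}.

\begin{lemma}\label{lem:restrict}
For any code $B$ and integer $\kappa\ge1$, let the local subspace $A'$ minimize
$\dim(A/A')+\kappa\dim W(A')$. Then the restriction $B'$ to $A'$ is
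$\kappa$-expanding, and
\begin{align}
\dim(A/A')\le\kappa\dim W.\label{eq:loss}
\end{align}
If $\kappa=1$ and the girth exceeds $4h$, then also
\begin{align}
\rank B\ge\frac h{h+1}\big(\dim(A/A')+\dim W(A')\big).\label{eq:konig}
\end{align}
\end{lemma}

\begin{IEEEproof}
Comparison with the choice $A'=A$ gives \eqref{eq:loss}. Suppose a local $\Phi$
violates the expansion of $B'$. Replace $A'$ by the common kernel of $N(\Phi)$.
The codimension grows by $\dim N(\Phi)<\kappa\dim\Phi$, while $\dim W(A')$ falls
by at least $\dim\Phi$. This contradicts minimality.

Let $\kappa=1$, and let $Q:A/A'\to W/W(A')$ be the induced map. For local
$A''\supseteq A'$, minimality gives
$\dim(W(A'')/W(A'))\ge\dim(A''/A')$. So $Q^\top$ is a $1$-expanding code with the
roles of clients and relays exchanged. Lemma~\ref{lem:rank}, applied to $Q^\top$
and to $B'$, gives $\rank Q\ge\frac h{h+1}\dim(A/A')$ and
$\rank B'\ge\frac h{h+1}\dim W(A')$. Finally, $B$ is block triangular with
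diagonal blocks $B'$ and $Q$.
\end{IEEEproof}

\subsection{Expanding Codes under Random Failures}
Now let each $A_k$ be a subspace of $\F^L$, and let $\sigma:A\to\F^L$ be the sum.
A set $\V$ decodes if $\sigma$ factors through the rows of $B$ at $\V$. Let $\V_t$
contain each relay independently with probability $e^{-t}$. A code is
\emph{$(t,\pi)$-reliable} if $\V_t$ decodes with probability at least $\pi$, where
$t,\pi>0$. Restriction preserves reliability.

\begin{lemma}\label{lem:thin}
Let $B$ be $\kappa$-expanding and $(t,\pi)$-reliable, and put
$\Gamma=\gamma\kappa$. Then some row selection $\Phi$ is $(t/2,\pi/2)$-reliable and has
\begin{align*}
\dim\Phi\le\frac8{t\pi}\Big(L+e^{-t\Gamma/4}\,\frac{\dim W}{\Gamma}\Big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
Consider the combinations of surviving messages that depend only on the sum:
\begin{align*}
\Lambda(\V)=\Big\{\phi\in\bigoplus_{m\in\V}W_m^*:B^\top\phi\in\im\sigma^\top\Big\}.
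\end{align*}
Let $\Phi_m(\V)$ be the projection of $\Lambda(\V)$ to coordinate $m$, and let
$\Phi(\V)=\bigoplus_m\Phi_m(\V)$. Both $\Lambda(\V)$ and $\Phi(\V)$ grow with $\V$.
The image of $\Lambda(\V)$ under $B^\top$ has dimension at most $L$, and
$\Lambda(\V)\subseteq\Phi(\V)$. Lemma~\ref{lem:rank}, applied to the row selection
$\Phi(\V)$, therefore gives
\begin{align}
\dim\Lambda(\V)\le L+\dim\Phi(\V)/\Gamma.\label{eq:useful}
\end{align}

Let $f(\tau)=\mathbb E\dim\Lambda(\V_\tau)$. We have
$\dim\Phi_m(\V)=\dim\Lambda(\V)-\dim\Lambda(\V\setminus\{m\})$. Differentiating in
each survival probability, as in Russo's formula \cite{russo}, gives
\begin{align*}
-f'(\tau)=\mathbb E\dim\Phi(\V_\tau)\ge\Gamma\,(f(\tau)-L).
\end{align*}
By \eqref{eq:useful}, $f(0)-L\le\dim W/\Gamma$. Hence
\begin{align*}
\frac t4\,\mathbb E\dim\Phi(\V_{t/2})&\le f(t/4)-f(t/2)\\
&\le f(t/4)\le L+e^{-t\Gamma/4}\,\frac{\dim W}{\Gamma}.
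\end{align*}

Write $\V_t=\V'\cap\V''$ with two independent copies of $\V_{t/2}$. With
probability at least $\pi/2$ over $\V'$, the conditional probability of decoding
is at least $\pi/2$. Among these $\V'$, one has
$\dim\Phi(\V')\le(2/\pi)\,\mathbb E\dim\Phi(\V_{t/2})$. Select the rows
$\Phi=\Phi(\V')$. Whenever $\V'\cap\V''$ decodes for $B$, its decoding functionals
lie in $\Lambda(\V')\subseteq\Phi$. So $\V''$ decodes for the selected code.
\end{IEEEproof}

\begin{lemma}\label{lem:collapse}
If $B$ is $\kappa$-expanding and $(t,1/2)$-reliable, and $t\gamma\kappa\ge16$,
then $\dim A\le400\,n^{3/2}L/t$.
\end{lemma}

\begin{IEEEproof}
Put $\kappa_i=16^i\kappa$, $t_i=2^{-i}t$ and $\pi_i=2^{-i-1}$. Starting from
$B_0=B$, we construct codes $B_i$ that are $\kappa_i$-expanding and
$(t_i,\pi_i)$-reliable. To obtain $B_{i+1}$, apply Lemma~\ref{lem:thin} to $B_i$,
and then Lemma~\ref{lem:restrict} with $\kappa_{i+1}$.

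Let $a_i\le a_0$ be the input dimension of $B_i$. Its output dimension is at most
$a_0/\kappa_i$ by \eqref{eq:basic}. With
$\mu_i=t_i\gamma\kappa_i\ge16\cdot8^i$, \eqref{eq:loss} gives
\begin{align*}
a_i-a_{i+1}&\le\frac{128\,\kappa_i}{t_i\pi_i}
\Big(L+e^{-\mu_i/4}\frac{a_0}{\gamma\kappa_i^2}\Big)\\
&=\frac{256\cdot4^i\kappa_iL}{t}+\frac{256\cdot2^ie^{-\mu_i/4}}{\mu_i}\,a_0\\
&\le\frac{256\,\kappa_i^{3/2}L}{t}+16\,e^{-4\cdot8^i}a_0.
\end{align*}

Stop at the first $i$ with $\kappa_i>n$. By \eqref{eq:basic}, this code sends
nothing, yet some set decodes. So $\sigma=0$ on its inputs, which forces $a_i=0$.
Now sum over the earlier stages, using
$\sum_{\kappa_i\le n}\kappa_i^{3/2}\le\frac{64}{63}n^{3/2}$ and
$\sum_i16e^{-4\cdot8^i}<0.3$. We get $a_0\le261\,n^{3/2}L/t+0.3\,a_0$, which
proves the claim.
\end{IEEEproof}

\subsection{Proofs of the Rate Bounds}
Given a scheme, set the keys to zero. This gives a code $B$ with $A_k=\F^L$, where
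$W_m$ is the range of $\mathbf Y_m$. It decodes from every set from which the
scheme does, and $\dim W\le KLR_2$. With entropies in field symbols,
\eqref{eq:server} gives
\begin{align*}
H(\{\mathbf S_k\}_k)&\ge H(\mathbf Y\mid\Th)
=H\big(\mathbf Y\mid\textstyle\sum_k\Th_k\big)\\
&\ge H\big(\mathbf Y\mid\textstyle\sum_k\Th_k,\mathbf S_\Sigma\big)\ge\rank B-L.
\end{align*}
Therefore
\begin{align}
\min\{R_{S_\Sigma},\,KR_S\}\ge\frac{\rank B}{L}-1.\label{eq:key}
\end{align}
We extend scalars to the algebraic closure, which changes neither ranks nor
decoding sets.

\subsubsection{Proof of Theorem~\ref{thm:finite}}
Since $1-\epsilon\le e^{-\epsilon}$, the code is $(\epsilon,1/2)$-reliable. Apply
Lemma~\ref{lem:restrict} with $\kappa=\lceil16/(\epsilon\gamma)\rceil$. By
Lemma~\ref{lem:collapse}, $\dim A'\le\zeta KL$. So \eqref{eq:loss} gives
\begin{align}
\kappa\dim W\ge\dim(A/A')\ge\dim A-\zeta KL.\label{eq:main}
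\end{align}
Here $\dim A=KL$, and the choice $\gamma=1/\lambda$ proves \eqref{eq:overlap}. The
choice $\gamma=h\ge16/\epsilon$ has $\kappa=1$. Then \eqref{eq:main},
\eqref{eq:konig} and \eqref{eq:key} prove \eqref{eq:girth}.

\subsubsection{Proof of $r_S\ge1$ and $r_\Sigma\ge1$ in Theorem~\ref{thm:region}}
Fix $\eta\in(0,\epsilon)$ and an integer $h\ge16/\eta$. For the $o(K)$ clients on
cycles of length at most $4h$, restrict the inputs to zero and delete the edges.
The remaining code has girth above $4h$ and $\dim A=(1-o(1))KL$, and its rank is
no larger than before. Since $\zeta\to0$, \eqref{eq:main} and \eqref{eq:konig} give
$\rank B\ge(\frac h{h+1}-o(1))KL$. Apply \eqref{eq:key}, and let $K\to\infty$ and
then $h\to\infty$.

\subsubsection{Proof of $r_2\ge1/(1-\epsilon)$ in Theorem~\ref{thm:region}}
Keep the code just constructed. Write $\V=\V'\cap\V''$, where the two sets are
independent and have survival probabilities $(1-\epsilon)/(1-\eta)$ and $1-\eta$.
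With probability at least $1-2\delta$, the conditional outage given $\V'$ is at
most $1/2$. For each such $\V'$, the relays in $\V'$ form an $(\eta,1/2)$-reliable
code. So \eqref{eq:main}, with $\eta$ in place of $\epsilon$ and $\kappa=1$, gives
$\sum_{m\in\V'}\dim W_m\ge(1-o(1))KL$. Taking expectations,
\begin{align*}
\frac{1-\epsilon}{1-\eta}\,R_2\ge(1-2\delta)(1-o(1)).
\end{align*}
Let $K\to\infty$ and then $\eta\to0$.

\subsubsection{Proof of $r_1\ge1/(1-\epsilon)$ in Theorem~\ref{thm:region}}
If $\V$ decodes, then the messages of client $k$ to $\V$ determine $\Th_k$ once
the keys and the other inputs are fixed. So they contain at least $L$ symbols.
Taking expectations gives $(1-\epsilon)R_1\ge1-\delta$.

\subsubsection{Lower bounds in Theorems~\ref{thm:budget} and~\ref{thm:binary}}
Take $A'$ from Lemma~\ref{lem:restrict} with $\kappa=1$, and write $W'=W(A')$. Any
$s$ relays of client $k$ may fail, and $\sigma$ is injective on $A'_k$. So the
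dimensions of any $d-s$ of the spaces $W'_m$, $m\in\mathcal R_k$, sum to at least
$\dim A'_k$. Averaging over these subsets,
\begin{align*}
\frac{d-s}{d}\sum_{m\in\mathcal R_k}\dim W'_m\ge\dim A'_k.
\end{align*}
Summing over $k$ gives $(d-s)\dim W'\ge\dim A'$. Hence
$\dim(A/A')+\dim W'\ge KL/(d-s)$, and \eqref{eq:budget} follows from
\eqref{eq:konig} and \eqref{eq:key}.

The network in Theorem~\ref{thm:binary} has $\lambda=1$, girth at least six and
$n=\sqrt K$. Its two lower bounds follow from \eqref{eq:budget} with $h=1$ and from
\eqref{eq:overlap}.

\section{Conclusion}
For large-characteristic linear schemes under independent relay failures, we
determined the asymptotic rate region of exact secure aggregation on tree-like
networks, and forwarding attains it. For such schemes on sparse networks, a large
saving in relay traffic requires relays that share many clients, as in the cyclic
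network. The converse does not cover nonlinear finite-alphabet schemes or primes
below $p_0(K,L)$. Theorem~\ref{thm:binary} shows that the overlap bound needs some
condition on the field. It remains open whether $p>K$ is enough.

\end{document}
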